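# A Short Proof of Subsequential Convergence for Rician Noise Removal with the Weighted Nuclear Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Tian, Jiang, Liu, Hu and Zou remove Rician noise by minimizing a maximum a posteriori (MAP) fidelity term plus a weighted nuclear norm with fixed, non-decreasing weights. Their main theorem states that the iterates of their nonmonotone algorithm are bounded and that every accumulation point is a first-order stationary point. We give a short proof of this theorem with no added assumption. The proof passes to the limit in one block of consecutive iterates and inspects the first member of the limit block at which the objective is largest. This shows that each accumulation point is fixed by a thresholding step, and stationarity follows by subtracting two singular value decompositions. We need neither the usual induction for nonmonotone line searches nor subdifferential calculus for matrix functions.

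**Key Words:** Rician noise, weighted nuclear norm, nonmonotone line search, stationary point.

## 1 Introduction

A magnetic resonance image records the modulus of a noisy complex signal, so its noise is Rician. A clean intensity $x$ is observed as

$$y=\sqrt{(x+\eta_1)^2+\eta_2^2}, \tag{1}$$

with independent $\eta_1,\eta_2\sim N(0,\sigma^2)$. One way to recover the image is to stack similar patches into a matrix and to penalize its singular values.

Gaïffas and Lecué [3] and Chen et al. [1] studied weighted soft-thresholding of singular values, and Gu et al. [5] used the associated weighted nuclear norm for image denoising. Z. Lu et al. [12] built reweighted methods for Schatten-$p$ problems on this operation. Following them, J. Lu et al. [11] proposed the iterative weighted nuclear norm minimization algorithm (IWNNM) for the noise model (1). Their main result [11, Theorem 2.6] concerns fixed, positive, non-decreasing weights. It says that the iterates are bounded and that all their accumulation points are stationary.

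One difficulty is that IWNNM uses the line search of Grippo et al. [4], which lets the objective increase. The established remedy is to prove that the steps tend to zero by an induction that runs backwards from the indices of the largest recent objective values. Wright et al. [15] adapted this argument to proximal gradient methods, and [11] refers to their proof. Kanzow and Mehlitz [7] treated non-convex penalties without a global Lipschitz condition. More recently, Qian et al. [14], Liu et al. [10] and Jia and Wang [6] weakened the continuity assumptions, again using the induction. A second difficulty is that the penalty is neither convex nor smooth, so the multiplier at the limit has to be identified.

In this paper, we prove [11, Theorem 2.6] by extracting a single subsequence. Along it, a whole block of consecutive iterates converges, and the reference values of the line search all tend to one constant. The choice of a least index then replaces the induction. The accumulation point turns out to be a fixed point of the thresholding step, and its multiplier has an explicit formula.

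Several ingredients are borrowed. Taking limits of consecutive iterates together is the idea behind Zangwill's convergence theorem [16] and LaSalle's invariance principle [8]. The closest precedent for our block argument is the observation that the iterates are constant if the reference values are constant; see [14, Lemma 2(iii)] and [10, Lemma 3.8]. Those papers treat this as a degenerate case, separately from the induction, whereas we reduce the general case to it. Passing to the limit in the explicit thresholding formula comes from [11, 12]. The two preliminary estimates and the step size bound are standard, and we include their proofs.

Section 2 describes the model and the algorithm and contains the complete proof. Section 3 compares it with earlier proofs, and section 4 concludes.

## 2 The MAP model and subsequential convergence of IWNNM

We begin with one lemma each on the penalty, the fidelity term and the stationary points. We then state the algorithm and prove the theorem. Algorithm 1 of [11] acts on one patch matrix at a time, so we omit the patch index.

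### 2.1 Weighted singular value thresholding

Matrices belong to $\mathbb R^{m\times n}$ unless otherwise indicated, and $\ell=\min\{m,n\}$. We write $\|\cdot\|$ for the Frobenius and Euclidean norms. Maxima and minima of vectors are taken entrywise. Let $\delta(X)\in\mathbb R^\ell$ list the singular values of $X$ in non-increasing order, and put

$$\mathcal M(X)=\{(U,V)\in\mathbb R^{m\times\ell}\times\mathbb R^{n\times\ell}:\ U^TU=V^TV=I,\ X=U\operatorname{Diag}(\delta(X))V^T\}.$$

Besides the singular value decomposition (SVD), the only matrix result we quote is Mirsky's inequality [13]:

$$\|\delta(A)-\delta(B)\|\le\|A-B\|\qquad\text{for all }A,B\in\mathbb R^{m\times n}. \tag{2}$$

Fix weights $0\le\omega_1\le\cdots\le\omega_\ell$. The weighted nuclear norm is $\Psi(X)=\langle\omega,\delta(X)\rangle$. It is non-negative, and it is continuous by (2).

For $L>0$, we write $W\in T_L(Z)$ if, for some $(U,V)\in\mathcal M(Z)$,

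$$Z=U\operatorname{Diag}(z)V^T,\quad W=U\operatorname{Diag}(s)V^T,\quad\text{where } z=\delta(Z),\ \ s=\max(z-\omega/L,\,0). \tag{3}$$

Since $z$ is non-increasing and $\omega$ is non-decreasing, $s$ is non-increasing. Hence $s=\delta(W)$ and $(U,V)\in\mathcal M(W)$. The following property is known; see [1, 5, 12].

**Lemma 2.1.** *If $W\in T_L(Z)$, then $\Psi(W)+\frac L2\|W-Z\|^2\le\Psi(X)+\frac L2\|X-Z\|^2$ for every $X$.*

*Proof.* The left side equals $\sum_i\big(\omega_is_i+\frac L2(s_i-z_i)^2\big)$, and $s_i$ minimizes $\omega_it+\frac L2(t-z_i)^2$ over $t\ge0$. So the left side is at most $\Psi(X)+\frac L2\|\delta(X)-z\|^2$. Now apply (2). □

### 2.2 The MAP model

Let $Y$ be the observed patch matrix, let $\sigma>0$, and let $B_0(t)=\frac1\pi\int_0^\pi e^{t\cos\theta}\,d\theta$. The model of [11] is

$$\min_X\ F(X):=f(X)+\Psi(X), \tag{4}$$

where

$$f(X)=\frac{\|X\|^2}{2\sigma^2}-h(X),\qquad h(X)=\sum_{p,q}\log B_0\Big(\frac{X_{pq}Y_{pq}}{\sigma^2}\Big).$$

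**Lemma 2.2.** *The function $f$ is smooth, and for all $X$ and $D$,*

$$f(X)\ge\frac{\|X\|^2-2\|X\|\|Y\|}{2\sigma^2}, \tag{5}$$

$$f(X+D)\le f(X)+\langle\nabla f(X),D\rangle+\frac{\|D\|^2}{2\sigma^2}. \tag{6}$$

*Proof.* The function $B_0$ is smooth and $0<B_0(t)\le e^{|t|}$. Thus $h$ is smooth and $h(X)\le\|X\|\|Y\|/\sigma^2$, which gives (5). By Hölder's inequality, $\log B_0$ is convex. Hence $h(X+D)\ge h(X)+\langle\nabla h(X),D\rangle$, which is (6). □

### 2.3 Stationary points of the model

For $x\in\mathbb R^\ell$, let $\psi(x)=\sum_i\omega_i|x|_{(i)}$, where $|x|_{(i)}$ is the $i$-th largest of $|x_1|,\dots,|x_\ell|$. This function is Lipschitz. Its Clarke subdifferential $\partial\psi(x)$ is the convex hull of all limits of gradients $\nabla\psi(x^k)$, where $x^k\to x$ through points of differentiability [2].

As in [11, (12)], $X$ is a *first-order stationary point* of (4) if

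$$U^T\nabla f(X)V+\operatorname{Diag}(d)=0\quad\text{for some }(U,V)\in\mathcal M(X)\text{ and }d\in\partial\psi(\delta(X)). \tag{7}$$

**Lemma 2.3.** *If $X\in T_L(X-\nabla f(X)/L)$ for some $L>0$, then $X$ satisfies* (7).

*Proof.* Take $Z=X-\nabla f(X)/L$ and $W=X$ in (3), so that $s=\delta(X)$ and $(U,V)\in\mathcal M(X)$. Subtracting the two decompositions gives

$$\nabla f(X)+U\operatorname{Diag}(d)V^T=0,\qquad d:=L(z-s)=\min(Lz,\omega). \tag{8}$$

Multiplication by $U^T$ and $V$ yields the equation in (7). It remains to check that $d\in\partial\psi(s)$.

The vector $d$ lies in the box

$$\{v\in\mathbb R^\ell:\ v_i=\omega_i\text{ if }s_i>0,\ \ |v_i|\le\omega_i\text{ if }s_i=0\}.$$

Each vertex of this box has the form $(\epsilon_i\omega_i)_i$, with signs $\epsilon_i=\pm1$ such that $\epsilon_is_i=s_i$. That vertex is the gradient of $\psi$ on the open cone $\{x:\epsilon_1x_1>\cdots>\epsilon_\ell x_\ell>0\}$, whose closure contains $s$. So the convex set $\partial\psi(s)$ contains every vertex, and therefore contains $d$. □

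### 2.4 The algorithm and its accumulation points

In our notation, Algorithm 1 of [11] reads as follows. Any SVD may be used in step (b).

**Algorithm 1: IWNNM**

> **Input:** $Y$, $\omega$, $0<L_{\min}<L_{\max}$, $\tau>1$, $c>0$, an integer $N\ge0$, and a starting matrix $X^0$ (in [11], $X^0=Y$).
>
> **For** $k=0,1,2,\dots$, let $M_k=\max\{F(X^l):\max(k-N,0)\le l\le k\}$ and do:
>
> (a) Pick $L_k\in[L_{\min},L_{\max}]$.
>
> (b) Put $Z^k=X^k-\nabla f(X^k)/L_k$. Compute $X^{k+1}\in T_{L_k}(Z^k)$ by (3), using a pair $(U_k,V_k)\in\mathcal M(Z^k)$.
>
> (c) Accept $X^{k+1}$ if
> $$F(X^{k+1})\le M_k-\frac c2\|X^{k+1}-X^k\|^2. \tag{9}$$
> Otherwise replace $L_k$ by $\tau L_k$ and return to (b).

**Proposition 2.4.** *Every trial with $L_k\ge c+\sigma^{-2}$ is accepted. Consequently, each inner loop is finite, and the accepted values satisfy $L_{\min}\le L_k\le\max\{L_{\max},\tau(c+\sigma^{-2})\}$.*

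*Proof.* Put $D=X^{k+1}-X^k$. Applying Lemma 2.1 with $X=X^k$ and expanding the square, we get

$$\Psi(X^{k+1})\le\Psi(X^k)-\langle\nabla f(X^k),D\rangle-\frac{L_k}2\|D\|^2.$$

Adding (6) gives $F(X^{k+1})\le F(X^k)-\frac12(L_k-\sigma^{-2})\|D\|^2$. Since $F(X^k)\le M_k$, the claim follows. □

From now on, $L_k$, $Z^k$, $U_k$ and $V_k$ refer to the accepted trial.

**Theorem 2.5** ([11, Theorem 2.6]). *Let $0\le\omega_1\le\cdots\le\omega_\ell$, and let $X^0,X^1,\dots$ be the iterates of Algorithm 1. Then:*

*(i) the iterates are bounded;*

*(ii) each of their accumulation points $X^*$ satisfies the stationarity condition* (7).

*Proof.* (i) By (9), $F(X^{k+1})\le M_k$, so $M_{k+1}\le M_k$. Thus $f(X^k)\le F(X^k)\le M_k\le M_0$. By (5), the iterates are bounded and $M_k$ decreases to a finite limit $M$.

(ii) By (i) and Proposition 2.4, there is a subsequence of indices $k$ along which

$$(X^k,X^{k+1},\dots,X^{k+N+1})\to(P_0,P_1,\dots,P_{N+1}),\qquad(L_k,U_k,V_k)\to(L,U,V),$$

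with $P_0=X^*$ and $L>0$. Taking limits in the definition of $M_{k+N+1}$ and in (9), we obtain

$$\max_{1\le i\le N+1}F(P_i)=M,\qquad F(P_i)\le M-\frac c2\|P_i-P_{i-1}\|^2\quad(1\le i\le N+1). \tag{10}$$

Let $i\ge1$ be the least index with $F(P_i)=M$. The inequality in (10) gives $P_{i-1}=P_i$, so $F(P_{i-1})=M$ as well. Minimality forces $i=1$. Hence $P_1=P_0=X^*$.

Since $\nabla f$ and $\delta$ are continuous, the equations (3) of step (b) pass to the limit, as does $U_k^TU_k=V_k^TV_k=I$. They give $X^*=P_1\in T_L(X^*-\nabla f(X^*)/L)$, and Lemma 2.3 applies. □

**Remark 2.6.** After their theorem, the authors of [11] state that it remains true if $L_k=\sigma^{-2}$ for all $k$ and the test (9) is omitted. This also follows from Lemma 2.3. In this variant $Z^k=\sigma^2\nabla h(X^k)$. Put

$$R(Q,P)=h(Q)-h(P)-\langle\nabla h(P),Q-P\rangle\ge0.$$

The two sides of (6) differ by exactly $R(X+D,X)$, so the proof of Proposition 2.4 gives $F(X^{k+1})\le F(X^k)-R(X^{k+1},X^k)$. By (5), the iterates are bounded and $R(X^{k+1},X^k)\to0$.

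Given an accumulation point $X^*$, choose a subsequence along which $(X^k,X^{k+1},U_k,V_k)\to(P,X^*,U,V)$. Then $R(X^*,P)=0$, so $X^*$ minimizes $R(\cdot,P)$ and $\nabla h(X^*)=\nabla h(P)$. Therefore $Z^k\to X^*-\sigma^2\nabla f(X^*)$. The limit of (3) is now the hypothesis of Lemma 2.3 with $L=\sigma^{-2}$.

## 3 Comparison with earlier proofs

We compare section 2 with the proof in [11] and with the route through general results on nonmonotone methods [6, 7, 10, 14]. Boundedness of the iterates and control of $L_k$ are common to these approaches. The savings lie in the two remaining steps.

**The line search.** The earlier proofs first establish that $\|X^{k+1}-X^k\|\to0$. They choose an index $l(k)$ attaining $M_k$ and prove, by simultaneous induction on $j$, that

$$X^{l(k)-j+1}-X^{l(k)-j}\to0\qquad\text{and}\qquad F(X^{l(k)-j})\to M.$$

They then check that finitely many of these shifted index sequences cover all large indices. This is the argument of [15, Lemma 4], which [11] invokes without reproducing it. Recent versions are [14, Proposition 1], [10, Lemma 3.7] and [6, Proposition 4.1(c)].

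Jia and Wang also bound $\|X^{k+1}-X^k\|^2$ by a multiple of $M_k-M_{k+N+1}$ [6, Proposition 5.1]. For the present model, that bound could replace the induction, at the cost of combining descent estimates across a block. Our proof needs only (10) and the choice of a least index. It involves no sequence $l(k)$ and no propagation of limits or constants.

**The stationarity condition.** The proof in [11] splits the SVD at $r=\operatorname{rank}(X^*)$, rearranges sums of rank-one matrices, and projects onto the leading $r$ singular vectors before taking limits. The general theorems instead give an inclusion for the limiting subdifferential of $F$. The usual passage from there to (7) uses the subdifferential formula of Lewis and Sendov [9] for functions of singular values. In our proof the limit is taken first, and the subtraction (8) then produces the multiplier. The rank of $X^*$ and the multiplicities of its singular values need no separate treatment.

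The general theorems cover much more than model (4), including discontinuous penalties in [6, 10, 14]. Our comparison concerns only Theorem 2.5, where $F$ is continuous and coercive.

Finally, our proof avoids two problematic steps in [11].

1. Proposition 2.3 of [11] gives $\sigma^{-2}$ as a Lipschitz constant of $\nabla f$. For $m=n=1$, however, $f''(0)=\sigma^{-2}-Y^2/(2\sigma^4)$, whose absolute value exceeds $\sigma^{-2}$ when $|Y|>2\sigma$. The one-sided estimate (6) does hold with this constant, and it suffices.

2. Equation (25) of [11] gives only the leading $r\times r$ block of (7), after which the multiplier is taken to be $d=\omega$. This choice can fail when $r<\ell$. For example, if $X^0=Y=0$, then all iterates vanish and (7) forces $d=0$. The multiplier $d=\min(Lz,\omega)$ in (8) is valid for every rank.

## 4 Conclusion

We have proved that, for fixed non-negative and non-decreasing weights, the IWNNM iterates are bounded and all their accumulation points are first-order stationary. This is the full statement of [11, Theorem 2.6], with zero weights and arbitrary starting matrices also allowed. One limit of a block of iterates shows that an accumulation point is fixed by a thresholding step, and one subtraction gives its multiplier. Like the original theorem, the result concerns accumulation points and does not assert convergence of the whole sequence.
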